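\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}
\title{Entropy and the Combinatorial Dimension\\ of Vector-Valued Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Mendelson--Vershynin entropy bound to functions with
values in any totally bounded metric space. The constants remain
absolute, and the estimate is optimal for every such space. For
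bounded $\R^m$-valued functions, the $L_2$-entropy at scale $t$ is at
most $Kmd\log(2/t)$, where $d$ is the largest shattering dimension of
a pointwise one-dimensional projection of the class at scale $ct$.
The coordinatewise estimate requires the scale $t/\sqrt m$.

The method also strengthens the theorem for real-valued functions. It
suffices to count the sets on which the class approximates every
vertex of a box, and this can save an entire factor of $\log(1/t)$.
\end{abstract}

\section{Introduction}

A bounded class of functions can have large entropy for two reasons.
Its members may take many different values at a single point, or they
may oscillate independently at many points. The first effect is
measured by the covering numbers of the range, which for the Euclidean
unit ball $D_m\subset\R^m$ satisfy
\begin{equation}\label{volume}
 N(D_m,t)\le (3/t)^m,\qquad 0<t<1.
\end{equation}
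The second is measured by the shattering dimension. A class $A$ of
real functions on $\Omega$ is said to \emph{$t$-shatter} a finite set
$\s\subset\Omega$ if, for some $h:\s\to\R$, each $\s'\subset\s$ admits
an $f\in A$ with $f\le h$ on $\s'$ and $f\ge h+t$ on
$\s\setminus\s'$. Let $\vc(A,t)$ be the largest size of such a set.
Mendelson and Vershynin \cite{MV03}, completing work of Dudley
\cite{Du} and Talagrand \cite{T}, proved that a class bounded by $1$
satisfies
\begin{equation}\label{MV}
 N(A,t,L_2(\mu))\le (2/t)^{K\cdot\vc(A,ct)},\qquad 0<t<1,
\end{equation}
for all probability measures $\mu$, with absolute constants $K,c>0$.

Our purpose is to prove one inequality that contains both
\eqref{volume} and \eqref{MV}, up to the constants. For a class $A$ of
$\R^m$-valued functions, choose a direction at each point and put
$$
 \vc(A,t)=\sup_{u:\,\Omega\to S^{m-1}}
 \vc\big(\{x\mapsto\langle u(x),f(x)\rangle:\ f\in A\},\,t\big).
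$$
For $m=1$ this is the previous definition.

\begin{theorem}\label{euclid}
There are absolute constants $K,c>0$ such that every class $A$ of
functions from a probability space $(\Omega,\mu)$ into $D_m$ satisfies
$$
 N(A,t,L_2(\mu))\le\Big(\frac2t\Big)^{Km\cdot\vc(A,\,ct)},
 \qquad 0<t<1.
$$
\end{theorem}

The difficulty is to keep $c$ independent of $m$. The usual treatment
of vector-valued classes applies \eqref{MV} to the $m$ coordinate
classes at scale $t/\sqrt m$; see the account in \cite{G}. But the
shattering dimension may be small at scale $ct$ and infinite at scale
$t/\sqrt m$. The loss cannot be avoided as long as one looks only at
coordinates. The class of all measurable functions from $[0,1]$ into
$[-2t/\sqrt m,2t/\sqrt m]^m$ has no finite $t$-net, although its
coordinate classes shatter no point at scales above $4t/\sqrt m$.

Theorem \ref{euclid} is a case of a result that needs no linear
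structure. Let $(Y,\rho)$ be a totally bounded metric space, and let
$N(Y,t)$ be the least number of closed balls of radius $t$ covering
it. Covering numbers of classes of $Y$-valued functions, which we
always take to be measurable, refer to the distance
$$
 \rho_\mu(f,g)=\Big(\int\rho(f(x),g(x))^2\,d\mu(x)\Big)^{1/2}.
$$
For a family $\Phi$ of $1$-Lipschitz real functions on $Y$, set
$$
 \vc_\Phi(A,t)=\sup_{(\phi_x)\in\Phi^\Omega}
 \vc\big(\{x\mapsto\phi_x(f(x)):\ f\in A\},\,t\big).
$$
This is a scale-sensitive form of the $\Psi$-dimensions of Ben-David,
Cesa-Bianchi, Haussler and Long \cite{BCHL}; compare \cite{G}. We ask
that $\Phi$ be able to separate a point on a sphere from the part of
the ball that is not close to it.

\begin{definition}\label{exposing}
Let $0<\theta\le1$. The family $\Phi$ is \emph{$\theta$-exposing} if
for all $a,o\in Y$ it contains a function $\phi_{a,o}$ such that
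$$
 \phi_{a,o}(b)\ge\phi_{a,o}(a)+\theta\rho(a,o)
 \quad\text{whenever}\quad
 \rho(b,o)\le\rho(a,o)\le8\rho(a,b).
$$
\end{definition}

In every metric space, the distance functions $\rho(a,\cdot)$ form a
$\frac18$-exposing family. In a uniformly convex space, the linear
functionals of norm one are exposing, with $\theta$ depending only on
the modulus of convexity.

\begin{theorem}\label{main}
Let $Y$ be a totally bounded metric space of diameter at most $2$, and
let $\Phi$ be a $\theta$-exposing family on $Y$. Then every class $A$
of functions from a probability space $(\Omega,\mu)$ into $Y$
satisfies
$$
 N(A,t,L_2(\mu))\le
 \Big(\frac{2N(Y,ct)}{t}\Big)^{K\cdot\vc_\Phi(A,\,ct)},
 \qquad 0<t<1,
$$
where $K,c>0$ depend only on $\theta$.
\end{theorem}

Up to the constants, the bound is attained for every $Y$ that has two
points at distance at least $1$, for every value of the dimension and
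for every small $t$ (Proposition \ref{optimal}).

For a finite set $Y$ with the discrete metric, an estimate of this form
follows by sampling from the Sauer-type lemmas of Natarajan \cite{N}
and of Haussler and Long \cite{HL}. The closest predecessor for general
metrics is an earlier paper of Mendelson and Vershynin \cite{MV02}.
It treats finite $Y$, defines the dimension through discrete cubes in
coordinate projections, and has the square of $\log(|Y|/t)$ in the
entropy bound.

For real functions, \eqref{MV} has since been refined in two ways.
Rudelson and Vershynin \cite{RV} removed the logarithm from the entropy
bound when $\vc(A,t)$ decays regularly in $t$; we extend this to
$\R^m$ in Theorem \ref{logfree}. Alon, Hanneke, Moran and Waknine
\cite{AHMW}, following \cite{AMMSW}, reached the optimal radius
$\gamma/2+\e$ with entropy $O(\vc(A,\gamma)\log^3(e/\e))$. We do not
optimize constants. Our method improves \eqref{MV} in a third way, by
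replacing the shattering dimension with a smaller one.

\begin{theorem}\label{boxes}
Let $A$ be a class of real functions bounded by $1$ on a probability
space $(\Omega,\mu)$, and let $0<t<1$ and $0<\e\le1/4$. Let $d$ be the
largest size of a set $\s\subset\Omega$ for which there are numbers
$a_x,b_x$ with $b_x-a_x\ge t/10$, $x\in\s$, such that every vertex
$v\in\prod_{x\in\s}\{a_x,b_x\}$ admits an $f\in A$ with
$$
 |f(x)-v_x|\le\min\big\{\e(b_x-a_x),\ t\log^\e(e/t)\big\},
 \qquad x\in\s.
$$
Then $N(A,t,L_2(\mu))\le(2/t)^{Kd}$, where $K$ depends only on $\e$.
\end{theorem}

Since $d\le\vc(A,t/20)$, this implies \eqref{MV}. Shattering places a
function somewhere in each of $2^d$ orthants, whereas Theorem
\ref{boxes} places it near the corner. We give classes for which
Theorem \ref{boxes} is better, by a factor of order $\log(1/t)$, than
any entropy bound that is monotone in the function $\vc(A,\cdot)$.
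Dimensions of this kind go back to Natarajan \cite{N} and Simon
\cite{S}. Jia, Polyanskiy and Rakhlin \cite{JPR} study the version
with one accuracy for all sides, and bound the $L_\infty$-entropy with
a squared logarithm of $|\Omega|$.

Theorems \ref{main} and \ref{euclid} are proved in Section
\ref{s:proof}. Section \ref{s:appl} contains the proof of Theorem
\ref{boxes} and further applications. The proofs do not use \eqref{MV}.

We outline the argument. As in \cite{ABCH,MV03}, we count the boxes
shattered by a separated class $B$; call this number $S(B)$. The
separating tree of \cite{MV03} is not available, because in high
dimension a random vector of large variance need not split into two
sizable, well separated pieces. We consider instead a subclass that
maximizes $|B|^\alpha/S(B)$ for a small constant $\alpha$. At each
point of $\Omega$, the values of such a subclass obey a Kraft
inequality. It follows that the Shannon entropy of these values,
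rounded at scale $r$, decays like $r^{-3}$.

Next we show that a typical $f\in B$ is determined, to within half the
diameter $s$ of $B$, by its rounded values on a few random samples.
Deviations of size $r\gtrsim s$ require about $d(r/s)^2$ sample points,
where $d$ is the dimension. The decay of the entropy outweighs this
growth. So the diameter can be halved at a small cost, and the costs of
successive halvings form a geometric series. The cost of passing to a
new maximizer at each step is paid only once, because $S$ decreases
along the way.

\section{The Proof of Theorem \ref{main}}\label{s:proof}

Logarithms are natural, and $C$ stands for absolute constants. A class
is \emph{$t$-separated} if its distinct members are at distance greater
than $t$. A maximal $t$-separated subclass is a $t$-net, so it suffices
to bound $M=\log|A|$ for a finite $t$-separated class with $|A|\ge2$.

We begin with the usual reduction of the domain \cite{Du,MV03}. Draw
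$n=\lceil30M/t^4\rceil$ independent points from $\mu$. By Hoeffding's
inequality, a given pair in $A$ has empirical distance at most $t/2$
with probability at most $\exp(-9nt^4/128)<e^{-2M}$. Hence some sample
works for all pairs. Restricting to it does not increase any of our
dimensions, so from now on we assume that
\begin{equation}\label{reduced}
 |\Omega|\le32M/t^4\qquad\text{and}\qquad
 A\text{ is $(t/2)$-separated}.
\end{equation}

Write $H(Z)$ for the Shannon entropy of a random variable with finitely
many values. We use its subadditivity, the fact that conditioning does
not increase it, and Gibbs' inequality: $H(Z)\le\E\log(1/\nu(Z))$
whenever $\nu\ge0$ and $\sum_z\nu(z)\le1$.

\begin{lemma}\label{pigeon}
Let $T$ be a map on a finite set $B$, and let $H=H(T(f))$ for $f$
uniform in $B$. If $G\subset B$ and $|G|\ge|B|/2$, then $T$ is constant
on a subset of $G$ with at least $\frac12e^{-2H}|B|$ elements.
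\end{lemma}

\begin{proof}
Conditioning on the indicator of $G$ shows that the entropy of $T(f)$,
for $f$ uniform in $G$, is at most $2H$. Under this distribution some
value therefore has probability at least $e^{-2H}$.
\end{proof}

\subsection*{Counting boxes}

Fix parameters $L\ge4$, $\alpha,\eta\in(0,1)$ and
$J\in\{1,2,\ldots,\infty\}$, and an $\eta$-net $\NN\subset Y$ with $q$
points. Put
$$
 R=L+1,\qquad r_j=R^j\eta\quad(j\ge0).
$$
An \emph{edge of level $j$} is a triple $(a,b,j)$ with $a,b\in\NN$,
$0\le j\le J$ and $\rho(a,b)>Lr_j$. Such a level satisfies
$4(j+1)\eta<2$, so there are at most $q^2/\eta$ edges. A \emph{box}
consists of a set $\s\subset\Omega$ and an edge $(a_x,b_x,j_x)$ for
each $x\in\s$. Its dimension is $|\s|$.

A class $B$ \emph{shatters} this box if every
$v\in\prod_{x\in\s}\{a_x,b_x\}$ admits an $f\in B$ with
$\rho(f(x),v_x)\le r_{j_x}$ for all $x\in\s$. Let $S(B)$ be the number
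of boxes shattered by $B$, including the box with $\s=\emptyset$ when
$B$ is nonempty. Thus $S$ is monotone, $S(\emptyset)=0$, and $S=1$ on
singletons.

The next lemma adapts the gluing argument of \cite{ABCH,MV03} to many
pieces and many scales.

\begin{lemma}\label{glue}
Let $x\in\Omega$ and $j\le J$, and let $a_1,\ldots,a_k\in\NN$ have
mutual distances greater than $Lr_j$. For $B\subset A$, put
$B_i=\{f\in B:\rho(f(x),a_i)\le r_j\}$. Then
$S(B)\ge\sum_iS(B_i)$.
\end{lemma}

\begin{proof}
Suppose that $B_i$ shatters a box that has an edge $(a,b,l)$ at $x$.
Then $a$ and $b$ are within $r_l+r_j$ of $a_i$. Hence
$4r_l<2r_l+2r_j$, so $l<j$. If $B_{i'}$ shatters the same box, then
$\rho(a_i,a_{i'})\le2(r_l+r_j)<Lr_j$, so $i'=i$. Such a box therefore
contributes $1$ to the sum, and it is shattered by $B$.

Now take a box with no edge at $x$ that is shattered by exactly
$h\ge1$ of the classes, say $B_{i_1},\ldots,B_{i_h}$. Then $B$ shatters
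this box and also its $h-1$ extensions by the edges
$(a_{i_1},a_{i_p},j)$ at $x$, for $2\le p\le h$. Different boxes have
different extensions. The extensions have level $j$ at $x$, so none of
them was counted in the first paragraph.
\end{proof}

For nonempty $B\subset A$ define
$$
 \Psi(B)=\log|B|-\frac1\alpha\log S(B).
$$
It is enough to bound $\Psi(A)$.

\begin{lemma}\label{count}
Suppose that all boxes shattered by $A$ have dimension at most $d$, and
that $\Psi(A)\le E$ for some $E\ge0$. Then
$$
 M\le2E+\frac{2d}{\alpha}\log\frac{200q^2}{\alpha\eta t^4}.
$$
\end{lemma}

\begin{proof}
If $d=0$ then $M=\Psi(A)$, and if $d>M$ there is nothing to prove.
Otherwise \eqref{reduced} gives
$$
 S(A)\le\sum_{i\le d}\binom{|\Omega|}{i}\Big(\frac{q^2}{\eta}\Big)^i
 \le\Big(\frac Md\cdot\frac{32eq^2}{\eta t^4}\Big)^d.
$$
Insert this in $M\le E+\alpha^{-1}\log S(A)$, and use
$\log y\le\alpha y/2+\log(2/\alpha)$ with $y=M/d$.
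\end{proof}

\subsection*{Extremal subclasses}

Call a nonempty $B\subset A$ \emph{extremal} if $\Psi(B')\le\Psi(B)$
for all nonempty $B'\subset B$. Equivalently,
$(|B'|/|B|)^\alpha\le S(B')/S(B)$ for all $B'\subset B$.

Fix an extremal $B$ and a point $x\in\Omega$, and let $f$ be uniformly
distributed in $B$. By Lemma \ref{glue},
\begin{equation}\label{kraft}
 \sum_i\PP\{\rho(f(x),a_i)\le r_j\}^\alpha\le1
\end{equation}
whenever $j\le J$ and the points $a_i\in\NN$ have mutual distances
greater than $Lr_j$. The analogous inequality for two half-lines is the
hypothesis of the Separation Lemma in \cite{RV}.

We construct sets $\NN=\NN_0\supset\NN_1\supset\cdots$ and rounding
maps $\pi_j=\pi_j^x:Y\to\NN_j$ such that
\begin{equation}\label{round}
 \rho(y,\pi_j(y))\le r_j\qquad\text{for all }y\in Y.
\end{equation}
Let $\pi_0$ be a nearest point map. Given $\pi_j$ with $j\le J$, put
$w_j(a)=\PP\{\pi_j(f(x))=a\}$. Go through $\NN_j$ in order of
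nonincreasing weight $w_j$, and keep a point if it is farther than
$Lr_j$ from all points kept before it. The kept points form
$\NN_{j+1}$. Let $\tau_j$ fix these points and send every other point
of $\NN_j$ to an earlier kept point within distance $Lr_j$. Then
$\pi_{j+1}=\tau_j\circ\pi_j$ satisfies \eqref{round}, because
$r_j+Lr_j=r_{j+1}$. By the ordering and by \eqref{kraft},
\begin{equation}\label{weights}
 w_j(\tau_j(a))\ge w_j(a)\quad(a\in\NN_j),
 \qquad\sum_{b\in\NN_{j+1}}w_j(b)^\alpha\le1.
\end{equation}

\begin{proposition}\label{decay}
For $0\le j\le J+1$ one has $H(\pi_j^x(f(x)))\le\alpha^j\log q$.
\end{proposition}

\begin{proof}
Let $Z_j=\pi_j(f(x))$. Then $H(Z_0)\le\log q$. Gibbs' inequality with
$\nu=w_j^\alpha$ on $\NN_{j+1}$, together with \eqref{weights}, gives
\[
 H(Z_{j+1})\le\alpha\,\E\log\frac1{w_j(\tau_j(Z_j))}
 \le\alpha\,\E\log\frac1{w_j(Z_j)}=\alpha H(Z_j).\qedhere
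\]
\end{proof}

\subsection*{Recognizing a function from samples}

A family of pairs $(U,V)$ of disjoint subsets of $\Omega$
\emph{shatters} $\s$ if every $\s'\subset\s$ admits a pair with
$\s'\subset U$ and $\s\setminus\s'\subset V$. We need the $\e$-net
theorem for such families. A result of this type is due to Bourneuf,
Charbit and Thomass\'e \cite{BCT}. We prove the form we use by
combining the double sampling of \cite{HW} with the disambiguation
argument of \cite{AHHM}.

\begin{lemma}\label{net}
There is an absolute constant $C_0$ with the following property.
Suppose that a family of pairs shatters no set of size greater than
$d\ge1$. Let $0<\delta\le1/8$, and draw
$n=\lceil C_0d\delta^{-1}\log^2(1/\delta)\rceil$ independent points
from $\mu$. Then, with probability at least $1-\delta$, every pair
$(U,V)$ for which $U$ contains all these points has $\mu(V)\le\delta$.
\end{lemma}

\begin{proof}
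First fix $x_1,\ldots,x_{2n}\in\Omega$ and regard $U,V$ as sets of
indices. Shattered sets of indices still have size at most $d$. Put
$h=d\log_2(2en/d)$. We claim that there is a collection $\mathcal W$ of
at most $(2en/d)^h$ index sets such that every pair admits a
$W\in\mathcal W$ with $V\subset W$ and $W\cap U=\emptyset$.

For a subfamily $\QQ$, let $\sh(\QQ)$ count the index sets it shatters;
this number is at most $2^h$. Let $\QQ_i^0$ and $\QQ_i^1$ consist of
the pairs in $\QQ$ with $i\in U$ and $i\in V$, respectively. Neither
shatters a set containing $i$, and if both shatter $\s$ then $\QQ$
shatters $\s\cup\{i\}$. Hence
$\sh(\QQ)\ge\sh(\QQ_i^0)+\sh(\QQ_i^1)$.

Given $(U,V)$, start with $\QQ$ equal to the whole family and scan
$i=1,\ldots,2n$. By default, put $i$ in $W$ exactly when
$\sh(\QQ_i^1)>\sh(\QQ_i^0)$. If this would include an element of $U$ or
omit an element of $V$, do the opposite, and replace $\QQ$ by whichever
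of $\QQ_i^0,\QQ_i^1$ contains $(U,V)$. Each such exception reduces
$\sh(\QQ)$ by at least half, so there are at most $h$ exceptions. Their
positions determine $W$. The claim follows, since $h\ge d$ and
$$
 \sum_{i\le h}\binom{2n}{i}\le
 \Big(\frac{2n}d\Big)^h\Big(1+\frac d{2n}\Big)^{2n}
 \le\Big(\frac{2en}d\Big)^h.
$$

Now draw $2n$ independent points, and let $p$ be the probability that
the conclusion fails for the first $n$. We may assume $\delta n\ge8$.
By Chebyshev's inequality, with probability at least $p/2$ there is a
pair with the first $n$ points in $U$ and at least $\delta n/2$ of the
other points in $V$. Exchanging $x_i$ and $x_{n+i}$ independently with
probability $1/2$ preserves the distribution. For fixed points, the
event just described requires the first half to miss some
$W\in\mathcal W$ with $|W|\ge\delta n/2$. A given $W$ is missed with
probability at most $2^{-|W|}$. Thus
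$p\le2(2en/d)^h2^{-\delta n/2}$. Since
$\log(2en/d)\le C\log C_0\cdot\log(1/\delta)$, this is at most $\delta$
when $C_0$ is large.
\end{proof}

Let $\Phi$ be $\theta$-exposing. Taking $b=o$ in Definition
\ref{exposing} gives
\begin{equation}\label{norming}
 \phi_{a,o}(o)-\phi_{a,o}(a)\ge\theta\rho(a,o).
\end{equation}
Let $B\subset A$ have $\rho_\mu$-diameter at most $s$, and fix
$f_0\in B$. For $f\in B$ and $k\ge0$ put
\begin{gather*}
 \ell_f(x)=\rho(f(x),f_0(x)),\qquad u_k=2^{k-3}s,\qquad
 \Omega_k(f)=\{x:\ u_k<\ell_f(x)\le2u_k\},\\
 d_k=\vc_\Phi(A,\theta u_k/2),\qquad
 \delta_k=\frac1{8\cdot4^k(k+1)^2}.
\end{gather*}
Note that $d_k=0$ for large $k$. By \eqref{norming}, all the layers
$\Omega_k(f)$ are empty when $d_k=0$. Let $\Sigma_k$ be a sample of
\begin{equation}\label{nk}
 n_k=\lceil C_0d_k\delta_k^{-1}\log^2(1/\delta_k)\rceil
 \le Cd_k4^k(k+1)^4
\end{equation}
independent points from $\mu$.

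In the next proposition each $f$ is tested with its own functions from
$\Phi$, so no union bound over $\Phi$ is needed. The same device
underlies the use of the graph dimension in multiclass learning
\cite{N,DSBS}.

\begin{proposition}\label{recognize}
With probability at least $2/3$, there is a set $G\subset B$ with
$|G|\ge|B|/2$ and the following property. If $f,g\in G$ satisfy
\begin{equation}\label{agree}
 \rho(f(x),g(x))\le\theta u_k/2\quad\text{for all $k$ and all }
 x\in\Sigma_k\cap(\Omega_k(f)\cup\Omega_k(g)),
\end{equation}
then $\rho_\mu(f,g)\le s/2$.
\end{proposition}

\begin{proof}
For $f,g\in B$ let
\begin{align*}
 \Delta_{f,g}(x)&=\phi_{f(x),f_0(x)}(g(x))-\phi_{f(x),f_0(x)}(f(x)),\\
 U_k(f,g)&=(\Omega\setminus\Omega_k(f))\cup
           \{\Delta_{f,g}\le\theta u_k/2\},\\
 V_k(f,g)&=\Omega_k(f)\cap\{\Delta_{f,g}\ge\theta u_k\}.
\end{align*}
Fix $f$ and $k$, and let $g$ vary. A set shattered by the resulting
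pairs lies in $\Omega_k(f)$. It is therefore $(\theta u_k/2)$-shattered
by the real functions $x\mapsto\phi_{f(x),f_0(x)}(g(x))$, $g\in B$, and
has size at most $d_k$.

Let $G$ consist of those $f$ such that, for all $k$ and all $g\in B$,
the inclusion $\Sigma_k\subset U_k(f,g)$ implies
$\mu(V_k(f,g))\le\delta_k$. This implication is trivial when $d_k=0$.
By Lemma \ref{net}, each $f$ lies outside $G$ with probability at most
$\sum_k\delta_k\le1/6$. By Markov's inequality, $|G|\ge|B|/2$ with
probability at least $2/3$.

Let $f,g\in G$ satisfy \eqref{agree}. The functions in $\Phi$ are
$1$-Lipschitz, so $\Sigma_k\subset U_k(f,g)\cap U_k(g,f)$. Hence
$V_k(f,g)$ and $V_k(g,f)$ both have measure at most $\delta_k$.

Consider a point $x$ with $\ell_g(x)\le\ell_f(x)$; the other case is
symmetric. If $\ell_f(x)\le u_0$, then $\rho(f(x),g(x))\le s/4$.
Otherwise $x\in\Omega_k(f)$ for some $k$, and
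$\rho(f(x),g(x))\le4u_k$. In that case either
$\rho(f(x),g(x))<\ell_f(x)/8$, or Definition \ref{exposing} shows that
$x\in V_k(f,g)$. Since $\ell_f$ and $\ell_g$ have $L_2(\mu)$-norm at
most $s$, integration gives
\[
 \rho_\mu(f,g)^2\le\frac{s^2}{16}+\frac{2s^2}{64}
 +2\sum_k16u_k^2\delta_k
 \le\Big(\frac1{16}+\frac1{32}+\frac18\Big)s^2<\frac{s^2}4.\qedhere
\]
\end{proof}

\subsection*{Halving the diameter}

We now choose
$$
 L=4/\theta,\quad \alpha=R^{-3},\quad \eta=\theta^2t/160,\quad
 J=\infty,\quad q=N(Y,\eta),
$$
and put $d=\vc_\Phi(A,\eta)$. Note that $R\le5/\theta$.

\begin{proposition}\label{halve}
Let $s\ge t$, and let $B\subset A$ be extremal and of diameter at most
$s$. Then $B$ has a nonempty subset $B'$ of diameter at most $s/2$ with
$$
 \log|B|\le\log|B'|+\log2+Cd\,(t/s)^3\log q.
$$
\end{proposition}

\begin{proof}
Fix samples $\Sigma_k$ and a set $G$ for which the conclusion of
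Proposition \ref{recognize} holds. Since $\eta\le\theta u_0/4$, we have
$d_k\le d$, and there is a largest $j=j(k)\ge0$ with
$r_j\le\theta u_k/4$. Its maximality gives
$$
 R^{-j(k)}\le\frac{4R\eta}{\theta u_k}\le2^{-k}\,\frac ts.
$$
Using the rounding maps of $B$, define
$$
 T(f)=\big(\pi^x_{j(k)}(f(x))\big)_{k\ge0,\ x\in\Sigma_k}.
$$
By \eqref{round}, the equality $T(f)=T(g)$ implies \eqref{agree}. For
$f$ uniform in $B$, subadditivity, Proposition \ref{decay} and
\eqref{nk} give
$$
 H(T(f))\le\sum_kn_k\alpha^{j(k)}\log q
 \le Cd\,(t/s)^3\log q\,\sum_k\frac{4^k(k+1)^4}{8^k}.
$$
The series converges, and Lemma \ref{pigeon} provides $B'\subset G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\psi(s)$ be the maximum of $\Psi$ over the nonempty subsets of $A$
of diameter at most $s$. A maximizer $B$ is extremal, since its subsets
also have diameter at most $s$. The set $B'$ from Proposition
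\ref{halve} satisfies $S(B')\le S(B)$. Hence
$$
 \psi(s)\le\psi(s/2)+\log2+Cd\,(t/s)^3\log q,\qquad s\ge t.
$$
By \eqref{reduced}, only singletons compete in $\psi(t/2)$, so
$\psi(t/2)=0$. Sum the inequality over $s=t,2t,4t,\ldots$, stopping at
the first $s\ge2$. This yields
$$
 \Psi(A)\le\log(8/t)+Cd\log q.
$$

For an edge $(a,b,j)$, inequality \eqref{norming} gives
$\phi_{a,b}(b)-\phi_{a,b}(a)>4r_j$. The values of $\phi_{a,b}$ on the
balls of radius $r_j$ about $a$ and $b$ are therefore separated by a
gap of at least $2r_j\ge\eta$. So every box shattered by $A$ has
dimension at most $d$. Moreover $d\ge1$, by \eqref{norming} and because
two members of $A$ differ by more than $t/2$ at some point. Lemma
\ref{count} now gives $M\le K(\theta)\,d\log(2q/t)$. This is the
theorem, with $c=\theta^2/160$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{euclid}]
Let $X$ be a uniformly convex space. Choose $\theta\in(0,1]$ so that
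$\|y+z\|\le2-\theta$ whenever $\|y\|,\|z\|\le1$ and $\|y-z\|\ge1/8$.
In a Hilbert space, the parallelogram law allows $\theta=1/256$.

Given $a\ne o$ in $X$, put $r=\|a-o\|$ and take a functional $\xi$ of
norm one with $\xi(a-o)=r$. If $\|b-o\|\le r\le8\|a-b\|$, then
$$
 r+\xi(b-o)\le\|(a-o)+(b-o)\|\le(2-\theta)r.
$$
Thus $\xi(a)-\xi(b)\ge\theta r$, and we may take $\phi_{a,o}=-\xi$.
The case $a=o$ is trivial, so the functionals of norm one are
$\theta$-exposing on every subset of $X$. Now apply Theorem \ref{main}
with $Y=D_m$, and use \eqref{volume}.
\end{proof}

\noindent{\bf Remark.} The bound \eqref{volume} holds for the unit ball
of every $m$-dimensional normed space. So the proof gives Theorem
\ref{euclid} for uniformly convex norms, for instance for $\ell_p^m$
with $1<p<\infty$ and constants depending only on $p$. For an arbitrary
norm, Theorem \ref{main} gives the same estimate with absolute
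constants, but with distance functions in place of linear functionals.
We do not know whether linear functionals suffice in that generality.

\subsection*{Optimality}

We use a standard counting fact. Suppose that a class is indexed by
$\{1,\ldots,q\}^d$ with $q\ge2$, and that the indices of any two
members at distance at most $2t$ differ in at most $d/16$ places. Then
a ball of radius $t$ contains at most
$\sum_{i\le d/16}\binom di q^i\le(16eq)^{d/16}\le q^{d/2}$ members, and
so
\begin{equation}\label{code}
 N(A,t,L_2(\mu))\ge q^{d/2}.
\end{equation}

\begin{proposition}\label{optimal}
Suppose that $Y$ contains points $y_0,y_1$ at distance at least $1$.
For every integer $d\ge1$ and every $0<t\le1/64$, there are a class $A$
of $Y$-valued functions and a measure $\mu$ such that
$\vc_\Phi(A,s)\le d$ for all $\Phi$ and all $s>0$, while
$$
 N(A,t,L_2(\mu))\ge\big(N(Y,8t)/t\big)^{d/4}.
$$
\end{proposition}

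\begin{proof}
We give two classes, each with the uniform measure on its domain. The
first consists of all functions from $\{1,\ldots,d\}$ into a maximal
$8t$-separated subset of $Y$. That subset has at least $N(Y,8t)\ge2$
points, so \eqref{code} gives the lower bound $N(Y,8t)^{d/2}$.

For the second, let $q=\lceil1/t\rceil$, and let the domain have $d$
rows of $q$ points. Take all functions equal to $y_1$ at exactly one
point of each row and to $y_0$ elsewhere. On two points of one row they
show at most three patterns, so the dimension is at most $d$. Two
members at distance at most $2t$ differ in at most $2t^2qd\le d/16$
rows, and \eqref{code} gives the lower bound $t^{-d/2}$. The larger of
the two bounds is at least their geometric mean.
\end{proof}

\section{Applications: Real-Valued Classes, Regularity and Convexity}
\label{s:appl}

On the real line, \eqref{weights} alone forces an extremal subclass to
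be a singleton. This is how we prove Theorem \ref{boxes}. The doubly
exponential tail that appears in the proof parallels the one in
\cite{RV}.

\begin{proof}[Proof of Theorem \ref{boxes}]
We may assume \eqref{reduced}. Take $Y=[-1,1]$, $L=1/\e$,
$\eta=t/(8R)$ and $\NN=\eta\Z\cap[-1,1]$, so that $r_1=t/8$ and
$q\le3/\eta$. Put $F=4L+1$ and $\kappa=R^{-4}\le1/F$. Choose
$\alpha=\alpha(\e)$ so small that
$$
 2\alpha\log F\le\kappa\qquad\text{and}\qquad
 \lambda:=1/\alpha-1\ge R^{1/\e}.
$$
Let $J$ be the least positive integer with $\lambda^J\ge\log(e/t)$.
Every edge $(a,b,j)$ then satisfies $|a-b|>L\eta\ge t/10$,
$r_j<\e|a-b|$, and
$$
 r_j\le R^{J-1}r_1\le\lambda^{\e(J-1)}t\le t\log^\e(e/t).
$$
So the boxes shattered by $A$ have dimension at most $d$. By Lemma
\ref{count}, it remains to show that $\Psi(A)\le0$. A maximizer of
$\Psi$ is extremal, so it suffices to prove that every extremal $B$ is
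a singleton.

Fix $x\in\Omega$, and consider the rounding maps and the weights of $B$
at $x$. Put $\beta_j=1-\max_aw_j(a)$. Distinct points of $\NN_j$ are at
least $r_j/2$ apart, so each fibre of $\tau_j$ has at most $F$ points.
By \eqref{weights}, $w_{j+1}(b)\le Fw_j(b)$ for $b\in\NN_{j+1}$. In
particular,
$$
 1=\sum_bw_1(b)\le(1-\beta_1)^{1-\alpha}\sum_bw_1(b)^\alpha
 \le(1-\beta_1)^{1-\alpha}F^\alpha.
$$
As $\alpha\le1/2$, this gives $\beta_1\le2\alpha\log F\le\kappa$.

For $1\le j\le J$, the first point kept in $\NN_{j+1}$ has $w_j$-weight
$1-\beta_j$. By \eqref{weights}, the sum of $w_j^\alpha$ over the other
kept points is at most $\beta_j$, so the sum of $w_j$ over them is at
most $\beta_j^{1/\alpha}$. Therefore
$\beta_{j+1}\le F\beta_j^{1/\alpha}$, which is at most
$\beta_j^\lambda$ when $\beta_j\le\kappa$. By induction,
$\beta_j\le\kappa^{\lambda^{j-1}}$ for $1\le j\le J+1$. Since
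$\kappa\le5^{-4}<e^{-6}$, we get
$$
 \beta_j\le R^{-4j}\quad(1\le j\le J),\qquad\beta_{J+1}\le(t/e)^6.
$$

Let $f,g$ be independent and uniform in $B$. By \eqref{round},
$\PP\{|f(x)-g(x)|>2r_j\}\le2\beta_j$. Hence
$$
 \E|f(x)-g(x)|^2\le4r_1^2+8\sum_{j=1}^Jr_{j+1}^2\beta_j+8\beta_{J+1}
 \le\frac{5t^2}{64}+\frac{t^2}{50}<\frac{t^2}8.
$$
This holds for every $x$, so $\E\rho_\mu(f,g)^2<t^2/8$. If $|B|\ge2$,
then $f\ne g$ with probability at least $1/2$, and \eqref{reduced}
gives the opposite inequality. Thus $|B|=1$.
\end{proof}

\noindent{\bf Remark.} Here is an example where Theorem \ref{boxes}
gains a logarithm. For small $t$, let $h$ be the largest integer with
$2^{-h-2}>2t\log^\e(e/t)$; it is of order $\log(1/t)$. Fix a bijection
$\iota:\{0,1\}^h\to\{0,\ldots,2^h-1\}$ and put
$$
 f_z(i)=z_i/2+2^{-h-2}\iota(z),\qquad z\in\{0,1\}^h,\quad1\le i\le h.
$$
Let $\Omega$ have $k$ rows of $h$ points, and let $A$ consist of the
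functions whose restriction to each row is some $f_z$. Then
$\vc(A,s)=kh$ for all $s\le1/4$. On the other hand, a single value
known to within $t\log^\e(e/t)$ determines the whole row. So the set
$\s$ in Theorem \ref{boxes} meets each row at most once, and the
theorem bounds the entropy by $Kk\log(2/t)$.

Now take the second class in the proof of Proposition \ref{optimal},
with dimension $kh$, rescaled to have the values $0$ and $1/4$. Its
shattering dimension is at most that of $A$ at every scale, and its
entropy is at least of order $kh\log(1/t)$. Hence no bound monotone in
$\vc(A,\cdot)$ can give less than order $k\log^2(1/t)$ for $A$.

\medskip

We turn to the vector-valued form of the theorem of Rudelson and
Vershynin \cite[Theorem 1.3]{RV}.

\begin{theorem}\label{logfree}
There are absolute constants $K,c>0$ such that, in the setting of
Theorem \ref{euclid},
$$
 \log N(A,t,L_2(\mu))\le Km\sum_{j\ge0}(j+1)^6\,\vc(A,2^jct).
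$$
In particular, if $\vc(A,as)\le\frac12\vc(A,s)$ for some $a>1$ and all
$s>0$, then $\log N(A,t,L_2(\mu))\le K(a)\,m\cdot\vc(A,ct)$.
\end{theorem}

\begin{proof}
The second assertion follows from the first by summing the series. For
the first, assume \eqref{reduced}. Let $B\subset A$ have diameter at
most $s$, and use the notation of Proposition \ref{recognize} with
$\theta=1/256$. For each $k$ and $x$, fix a $(\theta u_k/4)$-net of the
ball of radius $2u_k$ about $f_0(x)$, with at most $Q=(24/\theta)^m$
points. Let $T_{k,x}(f)$ be a point of this net nearest to $f(x)$ if
$x\in\Omega_k(f)$, and a blank symbol otherwise. Put
$T=(T_{k,x})_{k\ge0,\,x\in\Sigma_k}$. Then $T(f)=T(g)$ implies
\eqref{agree}.

Let $f$ be uniform in $B$, and let $p_k(x)=\PP\{x\in\Omega_k(f)\}$. The
entropy of $T_{k,x}(f)$ is at most $p_k(x)\log(eQ/p_k(x))$. By
Chebyshev's inequality, $\int p_k\,d\mu\le\min(1,4^{3-k})$. The
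function $p\log(eQ/p)$ is concave and increasing on $[0,1]$. Averaging
over the samples and using \eqref{nk}, we obtain
$$
 \E H(T(f))\le C\sum_kn_k4^{-k}(m+k)\le Cm\sum_k(k+1)^5d_k.
$$
With probability at least $1/2$, the entropy is at most twice its mean.
For some samples this holds together with the conclusion of Proposition
\ref{recognize}. Lemma \ref{pigeon} then gives $B'\subset B$ of
diameter at most $s/2$ with
$$
 \log|B|\le\log|B'|+Cm\sum_k(k+1)^5d_k.
$$
Here the term $\log2$ has been absorbed if $d_0\ge1$. If $d_0=0$, all
layers are empty, $B$ has diameter at most $s/4$, and we take $B'=B$.

Start with $B=A$ and a sufficiently large $i$, and apply this step with
$s=2^it$, then $2^{i-1}t$, and so on down to $s=t$. The last set is a
singleton. At $s=2^it$ we have $d_k=\vc(A,2^{i+k}ct)$ with
$c=\theta/16$. Collecting the terms with $i+k=j$ completes the proof.
\end{proof}

Theorem \ref{main} also shows that the choice of the exposing family
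has a limited effect on the dimension.

\begin{corollary}\label{lipschitz}
In the setting of Theorem \ref{main}, let $\mathrm{Lip}$ be the family
of all $1$-Lipschitz functions on $Y$. Then, for $0<t<1$,
$$
 \vc_{\mathrm{Lip}}(A,t)\le
 K\cdot\vc_\Phi(A,ct)\,\log\frac{2N(Y,ct)}t,
$$
where $K,c>0$ depend only on $\theta$.
\end{corollary}

\begin{proof}
Suppose that $\s$ is $t$-shattered after composition with $1$-Lipschitz
functions. Choose one member of $A$ for each of the $2^{|\s|}$
patterns, and let $\mu$ be uniform on $\s$. Two of these members at
distance at most $t/4$ have patterns that differ in at most $|\s|/16$
places. By \eqref{code}, $N(A,t/8,L_2(\mu))\ge2^{|\s|/2}$. Now apply
Theorem \ref{main}.
\end{proof}

In particular, any $1$-Lipschitz real image of a $D_m$-valued class $A$
has shattering dimension at most $Km\,\vc(A,ct)\log(2/t)$ at scale $t$,
with absolute constants.

Our last statement is geometric. It finds a cube in a projection of a
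convex set, using at most one direction from each block of coordinates.
The side of the cube does not depend on the size of the blocks. The
case $m=1$ is Corollary 2 of \cite{MV03}.

\begin{corollary}\label{convex}
Let $B\subset(D_m)^n$ be convex, let $0<t<1$, and let $N$ be the least
number of Euclidean balls of radius $t\sqrt n$ covering $B$. Then there
are a set $\s\subset\{1,\ldots,n\}$ with
$$
 |\s|\ge\frac{c\log N}{m\log(2/t)}
$$
and unit vectors $u_i\in\R^m$, $i\in\s$, such that the image of $B$
under $y\mapsto(\langle u_i,y_i\rangle)_{i\in\s}$ contains a translate
of $[0,ct]^\s$. Here $c>0$ is an absolute constant.
\end{corollary}

\begin{proof}
Apply Theorem \ref{euclid} with the uniform measure on
$\{1,\ldots,n\}$. It gives $\s$ and $(u_i)$ such that the image
$ct$-shatters $\s$, with some level function $h$. For each
$z\in h+[0,ct]^\s$, the image meets all closed orthants with vertex
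$z$. Taking convex combinations to match $z$ one coordinate at a time
shows that the image contains $z$.
\end{proof}

{\small
\begin{thebibliography}{AMMSW}

\bibitem[AMMSW]{AMMSW} S. Aiyer, Y. Mansour, S. Moran, H. Shao,
T. Waknine, \emph{Scale-sensitive shattering: learnability and
evaluability at optimal scale}, arXiv:2605.13684.

\bibitem[ABCH]{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi,
D. Haussler, \emph{Scale-sensitive dimensions, uniform convergence, and
learnability}, J. ACM 44 (1997).

\bibitem[AHHM]{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran,
\emph{A theory of PAC learnability of partial concept classes},
FOCS 2021.

\bibitem[AHMW]{AHMW} N. Alon, S. Hanneke, S. Moran, T. Waknine,
\emph{Uniform convergence at optimal rate and scale},
arXiv:2610.24336.

\bibitem[BCHL]{BCHL} S. Ben-David, N. Cesa-Bianchi, D. Haussler,
P. Long, \emph{Characterizations of learnability for classes of
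$\{0,\ldots,n\}$-valued functions}, J. Comput. System Sci. 50 (1995).

\bibitem[BCT]{BCT} R. Bourneuf, P. Charbit, S. Thomass\'e,
\emph{A dense neighborhood lemma: applications of partial concept
classes to domination and chromatic number}, 2025.

\bibitem[DSBS]{DSBS} A. Daniely, S. Sabato, S. Ben-David,
S. Shalev-Shwartz, \emph{Multiclass learnability and the ERM
principle}, COLT 2011.

\bibitem[Du]{Du} R. M. Dudley, \emph{Central limit theorems for
empirical measures}, Ann. Probab. 6 (1978).

\bibitem[G]{G} Y. Guermeur, \emph{Combinatorial and structural results
for $\gamma$-$\Psi$-dimensions}, arXiv:1809.07310.

\bibitem[HL]{HL} D. Haussler, P. Long, \emph{A generalization of
Sauer's lemma}, J. Combin. Theory Ser. A 71 (1995).

\bibitem[HW]{HW} D. Haussler, E. Welzl, \emph{$\e$-nets and simplex
range queries}, Discrete Comput. Geom. 2 (1987).

\bibitem[JPR]{JPR} Z. Jia, Y. Polyanskiy, A. Rakhlin, \emph{A gapped
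scale-sensitive dimension and lower bounds for offset Rademacher
complexity}, arXiv:2509.20618.

\bibitem[MV 02]{MV02} S. Mendelson, R. Vershynin, \emph{Entropy,
dimension and the Elton--Pajor theorem}, arXiv:math/0201048.

\bibitem[MV 03]{MV03} S. Mendelson, R. Vershynin, \emph{Entropy and the
combinatorial dimension}, Invent. Math. 152 (2003), 37--55.

\bibitem[N]{N} B. K. Natarajan, \emph{On learning sets and functions},
Machine Learning 4 (1989).

\bibitem[RV]{RV} M. Rudelson, R. Vershynin, \emph{Combinatorics of
random processes and sections of convex bodies}, Ann. of Math. 164
(2006).

\bibitem[S]{S} H. U. Simon, \emph{Bounds on the number of examples
needed for learning functions}, SIAM J. Comput. 26 (1997).

\bibitem[T]{T} M. Talagrand, \emph{Vapnik--Chervonenkis type conditions
and uniform Donsker classes of functions}, Ann. Probab. 31 (2003),
1565--1582.

\end{thebibliography}
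}
\end{document}
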